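# Keeping the Order: Global Convergence of EM for Jointly Learning Rewards and Worker Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boltzmann-rational model describes comparisons of $K$ items by $M$ workers who may be reliable, careless or adversarial. Shejole et al. (2026) fit it with a Pólya-Gamma EM algorithm, BoRaEM. For rewards in $[-0.1,0.1]$ and order $MK$ comparisons, their theorem bounds the distance from a local to a global optimum of one M-step. We prove a global guarantee for every bounded reward range, using $O((M+K)\log(M+K))$ comparisons. With box constraints and a start that only estimates the signs of the competencies, BoRaEM converges to the global maximum likelihood estimate. After a constant burn-in, the convergence is linear at a dimension-free rate. After $O(\log(M+K))$ iterations, alternating maximization solves each M-step to exact global optimality. The order of the sample size is optimal. We also show that the likelihood and the M-step can both have spurious local optima, even with infinite data. The algorithm avoids them because its population updates preserve the true order of the items and the true signs of the workers.

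## 1 Introduction

Pairwise comparisons are a common source of supervision for ranking and reward modeling. When they come from a crowd, the quality of each worker is unknown and must be estimated together with the rewards. In the Boltzmann-rational model, item $j$ has a reward $r_j$, worker $s$ has a competency $\beta_s$, and
$$P[j\succ k\mid s]=\sigma\big(\beta_s(r_j-r_k)\big),$$
where $\sigma$ is the logistic function. Spammers have $\beta_s=0$ and adversaries have $\beta_s<0$.

The log-likelihood is not concave. Shejole et al. (2026) maximize it with BoRaEM, whose M-step is a weighted rank-one least-squares problem. Their Theorem 1 assumes $|r_j|\le 0.1$ and $N\gtrsim MK$ comparisons. It bounds the distance between local and global M-step optima by a rank-one approximation error, which is not shown to vanish. For the EM sequence itself, they conclude convergence to a stationary point.

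In this work we identify the limit and the speed of convergence, and we remove the M-step error.

| | Shejole et al. | This paper |
|---|---|---|
| Reward range | $R=0.1$ | any fixed $R$ |
| Comparisons | order $MK$ | order $(M+K)\log(M+K)$ |
| Error of the computed M-step | a rank-one residual | decays geometrically, then is zero |
| Limit of EM | a stationary point | the global likelihood maximizer |
| Rate | none | linear and dimension-free |

Their analysis uses the restricted isometry property, which cannot hold at our sample size. If the comparison graph of one worker is disconnected, the sensing operator annihilates a rank-one matrix with centered rows. Restricted isometry therefore needs $N\ge M(K-1)$.

Nor can a proof for all $R$ rest on the absence of spurious optima, because we construct such optima. We follow the trajectory of the algorithm instead, and show that it stays close to a set on which the likelihood can always be improved.

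## 2 Related Work

Jin et al. (2020) studied the same model under the name heterogeneous BTL. They proved that alternating gradient descent, started near the truth, converges linearly up to a statistical error. Xu et al. (2026) proved consistency and asymptotic normality of the maximum likelihood estimate (MLE) for fixed $M,K$ and positive competencies. Yu et al. (2026) added a low-rank disagreement term and proved linear convergence of a proximal alternating method started in the basin of the MLE.

For general low-rank preferences, Sankagiri et al. (2025) proved linear convergence of projected gradient descent from nearly linearly many comparisons, given a warm start and noiseless outcomes. Negahban et al. (2018) analyzed a convex relaxation. Fan et al. (2025) developed a leave-one-out analysis for heterogeneous preferences. Li et al. (2026) obtained entrywise rates by refining a convex initializer on split samples. Estimation from nearly linearly many comparisons is thus known for other procedures. Our contribution concerns the EM iteration and its M-steps, with noisy outcomes, no sample splitting and no warm start.

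Several of our tools come from earlier work.

- Projected EM and spectrally initialized EM were analyzed for crowdsourced labels by Gao and Zhou (2013) and Zhang et al. (2014).
- Comparing sample EM with population EM follows Balakrishnan et al. (2017).
- The way a Robinson Laplacian acts on monotone vectors underlies spectral seriation (Atkins et al., 1998).
- Our descent direction is an analogue of the Picone-type test function of Brezis and Oswald (1986).
- The local analysis adapts the expansion estimate of Keshavan et al. (2010) and the leave-one-out method of Chen et al. (2019).
- Srebro and Jaakkola (2003) observed that weighted low-rank approximation with general weights has spurious minima.

**Organization.** Section 3 fixes the model and Section 4 the algorithm. Section 5 states the results and Section 6 concludes. All proofs are in the appendices.

## 3 Problem Formulation

Let $K\ge2$ and $n=M+K$. We observe $N$ independent copies of $(s,j,k,y)$. As in Shejole et al., the worker $s$ and the items $j,k$ are independent and uniform. The outcome $y\in\{\pm1\}$ equals $1$ with probability $\sigma(\beta^*_s(r^*_j-r^*_k))$. We write $\mathbb E$ for expectation over one comparison and $\hat{\mathbb E}$ for the sample average.

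For $\theta=(\beta,r)$, put $\Delta r=r_j-r_k$ and $x=\beta_s\Delta r$. The logits of $\theta^*,\theta',\hat\theta$ are $x^*,x',\hat x$.

Let $V$ be the set of all workers and items. Put $\mu_\nu=1/M$ for a worker $\nu$ and $\mu_\nu=1/K$ for an item $\nu$. Inner products and gradients refer to
$$\langle z,z'\rangle=\sum_\nu\mu_\nu z_\nu z'_\nu,\qquad \|z\|^2=\langle z,z\rangle,\qquad \|z\|_1=\sum_\nu\mu_\nu|z_\nu|.$$
In particular, $\|\beta\|$ and $\|r\|$ are root mean squares. We also write $\|\Delta r\|^2=\mathbb E(\Delta r)^2$ and $D(\theta,\theta')^2=\mathbb E(x-x')^2$.

The *symmetries* $(\beta,r)\mapsto(a\beta,(r-b\mathbf 1)/a)$, $a\ne0$, preserve all logits. We call $\theta$ *normalized* if $\langle r,\mathbf 1\rangle=0$ and $\|r\|=1$. For nonconstant $r$, let $\theta^\circ$ be the normalized image of $\theta$ with $a>0$. Set $\operatorname{dist}(\theta,\theta')=\min_\pm\|\theta^\circ\pm\theta'^\circ\|$.

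**Assumption 1.** The truth $\theta^*$ is normalized, $\|\theta^*\|_\infty\le B/2$, and $\|\beta^*\|\ge\gamma>0$.

Take any instance with competencies in $[-1,1]$, rewards in $[-R,R]$ and $\mathbb E(x^*)^2\ge2\gamma^2$. After normalization it satisfies Assumption 1 with $B=2R\max\{1,2/\gamma\}$. There is no restriction on the fraction of adversaries, and no lower bound on individual competencies or reward gaps.

The parameter set is $\Theta=[-B,B]^V$. We write $\operatorname{clip}$ for coordinatewise projection onto $[-B,B]$. Throughout, $c$ and $C$ denote positive constants that depend only on $B$ and $\gamma$ and may change between occurrences.

## 4 BoRaEM Algorithm

Let $\varphi(x)=\log\cosh(x/2)$. Up to a constant, the average negative log-likelihood is
$$F(\theta)=\hat{\mathbb E}\,[\varphi(x)-yx/2].$$

### 4.1 E-step

The Pólya-Gamma weight (Polson et al., 2013) is
$$\kappa(x)=\frac{\varphi'(x)}{x}=\frac{\tanh(x/2)}{2x},\qquad\kappa(0)=\tfrac14.$$
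It is even, positive, and decreasing in $|x|$. The $Q$ function of BoRaEM at $\theta'$ equals $-N\,G(\cdot\mid\theta')$, where
$$G(\theta\mid\theta')=\hat{\mathbb E}\,[\tfrac12\kappa(x')x^2-yx/2].$$
Since $u\mapsto\varphi(\sqrt u)$ is concave, we have the bound of Jaakkola and Jordan (2000):
$$F(\theta)-F(\theta')\le G(\theta\mid\theta')-G(\theta'\mid\theta').\tag{1}$$
The gradients of $F$ and $G(\cdot\mid\theta')$ agree at $\theta'$.

The population objectives $\bar F$ and $\bar G$ use $\mathbb E$ in place of $\hat{\mathbb E}$. In them, $y/2$ may be replaced by its conditional mean $\varphi'(x^*)=\kappa(x^*)x^*$.

### 4.2 M-step

A *sweep* minimizes $G(\cdot\mid\theta')$ over $\beta\in[-B,B]^M$ and then over $r\in[-B,B]^K$. The first update is the clipped closed-form update of BoRaEM, and the second is a convex quadratic program. If the objective does not depend on some $\beta_s$, that coordinate is left unchanged. Other ties are broken arbitrarily.

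Let $Y_{sj}$ be the wins minus the losses of item $j$ in the comparisons of worker $s$. Let $\hat u$ be a top left singular vector of $Y$, scaled so that $\|\hat u\|=1$.

> **Algorithm 1 (BoRaEM on $\Theta$ with burn-in $T_0$).**
> Set $\beta^{(0)}=\operatorname{clip}(\hat u)$ and $r^{(0)}=0$. For $t=0,1,\dots$:
> 1. **E-step.** Form $G(\cdot\mid\theta^{(t)})$.
> 2. **M-step.** Starting at $\theta^{(t)}$, perform any positive number of sweeps, or take a limit point of infinitely many. Call the result $\theta^{(t)}_+$.
> 3. If $t+1<T_0$, set $\theta^{(t+1)}=\theta^{(t)}_+$. Otherwise set $\theta^{(t+1)}=\operatorname{clip}\big((\theta^{(t)}_+)^\circ\big)$.

There are three changes from the procedure of Shejole et al. We enforce a box, whereas their analysis assumes one. We postpone normalization until the burn-in ends. We replace their start $\beta^{(0)}=0.8\cdot\mathbf 1$ by a spectral one, although their start is also covered when there are no adversaries. Like their analysis, ours omits the ridge terms of their implementation.

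## 5 Convergence Analysis

For the analysis, label the items so that $r^*_1\le\dots\le r^*_K$.

**Definition (Order-consistent parameters).** Let $\mathcal R$ be the set of nondecreasing vectors in $[-B,B]^K$. For $a>0$, let
$$\mathcal S(a)=\{\beta\in[-B,B]^M:\ \beta_s\beta^*_s\ge0\text{ for all }s,\ \langle\beta,\beta^*\rangle\ge a\}.$$
Write $d(\cdot,\mathcal R)$ and $d(\cdot,\mathcal S(a))$ for the distances to these sets in $\|\cdot\|$.

The population updates preserve order consistency, however uneven the Pólya-Gamma weights are.

**Lemma 1 (Order preservation).** *Let $\theta'=(\beta',r')\in\Theta$.*

*(a) If $r'\in\mathcal R$ and $\beta\in\mathcal S(a)$, then every minimizer $r$ of $\bar G(\beta,\cdot\mid\theta')$ on $[-B,B]^K$ lies in $\mathcal R$ and has $\|\Delta r\|\ge ca^2$.*

*(b) Let $r\in[-B,B]^K$ satisfy $\|\Delta r\|\ge b>0$ and $d(r,\mathcal R)\le cb^2$. Then the minimizer of $\bar G(\cdot,r\mid\theta')$ on $[-B,B]^M$ has the form $\beta_s=\rho_s\beta^*_s$ with $c_1\le\rho_s\le C/b$. The constant $c_1>0$ depends only on $B$ and $\gamma$.*

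Call $\theta\in\Theta$ *improving at time $t$* if $G(\theta\mid\theta^{(t)})\le G(\theta^{(t)}\mid\theta^{(t)})$. Every output of a monotone M-step is improving. A *stationary point* of the M-step is a point satisfying the first-order optimality conditions on $\Theta$. Local optima are stationary, and so are limit points of exact two-block alternating minimization (Grippo and Sciandrone, 2000).

**Theorem 1.** *For every $B$ and $\gamma$ there are constants $C,T_*<\infty$ and $\lambda\in(0,1)$ with the following property. Suppose Assumption 1 holds and $N\ge Cn\log n$. Then, with probability at least $1-n^{-10}$, the likelihood has a maximizer $\hat\theta$ on $\Theta$ that is unique up to symmetries. It can be taken normalized, with*
$$\|\hat\theta-\theta^*\|\le C\sqrt{n/N},\qquad\|\hat\theta-\theta^*\|_\infty\le C\sqrt{n\log n/N}.\tag{2}$$
*On the same event, every run of Algorithm 1 with $T_0\ge T_*$ satisfies the following.*

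1. *For all $t\ge T_0$, $\ \min_\pm\|\theta^{(t)}\pm\hat\theta\|\le C\lambda^{t-T_0}$.*
2. *For all $t\ge T_0$, every improving point $\theta$ and every global optimum $\theta^{\rm opt}_t$ of the M-step satisfy $\operatorname{dist}(\theta,\theta^{\rm opt}_t)\le C\lambda^{t-T_0}$.*
3. *For all $t\ge T_0+C\log n$, every improving stationary point of the M-step is a global optimum. This optimum is unique up to symmetries.*

*If all $\beta^*_s\ge0$, the same conclusions hold from the start $\beta^{(0)}=0.8\cdot\mathbf 1$, $r^{(0)}=0$.*

Parts 2 and 3 replace the residual in the bound of Shejole et al., first by a geometrically small term and then by zero. Their statement concerns all local optima at $R=0.1$. Ours concerns all points that a monotone M-step can return after the burn-in, for any $R$.

The order $n\log n$ is necessary. If $N\le\frac1{10}n\log n$, the coupon collector bound shows that, with probability tending to one, some worker or item is never observed. Its parameter does not enter the likelihood, so the data do not determine it.

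Order consistency is useful because of a simple identity. Suppose $\beta_s=\rho_s\beta^*_s$ with $\rho_s>0$, and move $\theta$ in the direction $(\rho(\beta^*-\beta),\,r^*-r)$, where products are coordinatewise. Then each logit moves with velocity $\rho_s(x^*-x)$. All logits approach their true values at once, however far $\theta$ is from $\theta^*$.

Without order consistency, the algorithm can be trapped.

**Proposition 1.** *There is an $R<\infty$ such that, for arbitrarily large $M=K$, some instance with competencies in $(0,1]$ and rewards in $[0,R]$ has a point $\theta^\dagger$ that is a non-global local minimum of both $\bar F$ and $\bar G(\cdot\mid\theta^\dagger)$.*

Such a point is optimal in each block, so it is a fixed point of population BoRaEM up to symmetries. Theorem 1 still applies to these instances.

## 6 Conclusion

For every bounded reward range, BoRaEM reaches the global MLE from an order-optimal number of comparisons, although the objective may have spurious optima. Our constants depend on $B$ and $\gamma$. We have not made them explicit, and the proof gives large values. Open questions include non-uniform designs, random starts in the presence of adversaries, and whether the box and the burn-in can be removed.

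---

# Supplementary Material

## A More Details on the Objectives

Put $\varepsilon=C_0\sqrt{n\log n/N}$ for a large absolute constant $C_0$. The hypothesis of Theorem 1 lets us assume that $\varepsilon$ is smaller than any given constant depending on $B$ and $\gamma$. We write $o(1)$ for a quantity that tends to zero with $\varepsilon$, uniformly in $M$, $K$, $\theta^*$ and the run.

A comparison has three *slots* $s,j,k$. For $z\in\mathbb R^V$ and a slot $p$, $z_p$ is the entry of $z$ at the worker or item in that slot. Let $g^*=\varphi'(x^*)-y/2$, which has mean zero given $(s,j,k)$. On bounded sets, $\kappa$ and $\varphi''$ lie in $[c,1/4]$.

### A.1 Concentration

**Lemma 2.** *With probability at least $1-n^{-11}$, the following hold.*

*(a) Let $\omega$ be a product of at most two factors from $\{y,g^*,\beta^*_s,\Delta r^*\}$, allowing repetition and the empty product. For all slots $p,p'$, possibly equal, and all $z,z'\in\mathbb R^V$,*
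$$|(\hat{\mathbb E}-\mathbb E)[\omega z_pz'_{p'}]|\le C\varepsilon\|z\|\|z'\|.$$

*(b) Let $f$ be a fixed continuous function of $y$ and of the slot entries of a fixed number of vectors in $[-C,C]^V$. Then $(\hat{\mathbb E}-\mathbb E)f=o(1)$, uniformly over these vectors.*

*(c) $\|\nabla F(\theta^*)\|\le C\sqrt{n/N}$.*

*Proof.* (a) We use the matrix Bernstein inequality (Tropp, 2015). Suppose a random $n\times n$ matrix $Z$ has $\|Z\|_{\rm op}\le H$ and $\|\mathbb EZZ^\top\|_{\rm op},\|\mathbb EZ^\top Z\|_{\rm op}\le H$. Then the mean of $N$ independent copies is within $\delta\le1$ of $\mathbb EZ$ in operator norm, except with probability $2n\exp(-N\delta^2/(4H))$.

Rescale $\omega$ so that $|\omega|\le1$. Let $Z$ have the single nonzero entry $\omega/\sqrt{\mu_p\mu_{p'}}$, in the row and column given by slots $p$ and $p'$. Each slot is uniform on its block, so the hypotheses hold with $H=n$. Take $\delta=\varepsilon$.

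(b) Hoeffding's inequality and a union bound give $|(\hat{\mathbb E}-\mathbb E)[y^iz_sz'_jz''_k]|\le\varepsilon$ for $i\in\{0,1\}$ and all sign vectors $z,z',z''$. By multilinearity, this extends to vectors with entries in $[-1,1]$. The claim follows for polynomials $f$, and then for continuous $f$ by uniform approximation.

(c) By (a) with $\omega=1$, we have $\hat{\mathbb E}z_p^2\le2\|z\|^2$ for all $z$ and $p$. Condition on any triples $(s,j,k)$ with this property. For a unit vector $z=(u,v)$,
$$\langle\nabla F(\theta^*),z\rangle=\hat{\mathbb E}[g^*(u_s\Delta r^*+\beta^*_s\Delta v)]$$
is then centered and sub-Gaussian with variance proxy $C/N$. A union bound over a $\frac12$-net of size $5^n$ finishes the proof. ∎

We work on this event from now on. Distinct slots are independent, so (a) gives
$$\hat{\mathbb E}z_p^2\le2\|z\|^2,\qquad \hat{\mathbb E}|z_pz'_{p'}|\le\|z\|_1\|z'\|_1+C\varepsilon\|z\|\|z'\|\quad(p\ne p').\tag{3}$$
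By the first bound, $\nabla F$ and $\nabla G(\cdot\mid\theta')$ are $C$-Lipschitz on bounded cubes. Applying the second bound to squared entries gives, for $u,v$ with bounded entries,
$$\hat{\mathbb E}[u_s^2(\Delta v)^2]\le4\|u\|^2\|v\|^2+C\varepsilon\|u\|\|v\|.\tag{4}$$
Finally, $\bar F(\theta)-\bar F(\theta^*)=\mathbb E[\varphi(x)-\varphi(x^*)-\varphi'(x^*)(x-x^*)]$. Hence (b) gives, on $\Theta$,
$$cD(\theta,\theta^*)^2-o(1)\le F(\theta)-F(\theta^*)\le CD(\theta,\theta^*)^2+o(1).\tag{5}$$

### A.2 Progress in one M-step

**Lemma 3.** *Let $\theta_+$ be the output of an M-step started at $\theta\in\Theta$. Let $w$ be the change in $\beta$ made by its first update, and let $A=F(\theta)-F(\theta_+)$. Then $A\ge c\,\hat{\mathbb E}[w_s^2(\Delta r)^2]$. Moreover, whenever $\theta+\delta\in\Theta$ and $\alpha\in[0,1]$,*
$$A+\|w\|^2\ge-\alpha\langle\nabla F(\theta),\delta\rangle-C\alpha^2\|\delta\|^2.$$

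*Proof.* By (1), $A\ge A_1+A_2$, where $A_1$ and $A_2$ are the decreases of $G(\cdot\mid\theta)$ in the first two block updates. The first update minimizes a convex quadratic over a convex set, so $A_1\ge\frac12\hat{\mathbb E}[\kappa(x)w_s^2(\Delta r)^2]$.

Compare the two updates with the feasible choices $\beta+\alpha\delta_\beta$ and $r+\alpha\delta_r$. Since the gradient is Lipschitz,
$$A_1\ge-\alpha\langle\nabla_\beta F(\theta),\delta_\beta\rangle-C\alpha^2\|\delta\|^2,$$
$$A_2\ge-\alpha\langle\nabla_rF(\theta),\delta_r\rangle-C\alpha\|w\|\|\delta\|-C\alpha^2\|\delta\|^2.$$
Add these and use $C\alpha\|w\|\|\delta\|\le\|w\|^2+C^2\alpha^2\|\delta\|^2$. ∎

## B Convergence Analysis

### B.1 Proof of Lemma 1

(a) Define
$$W_{jk}=\frac1M\sum_s\beta_s^2\,\kappa\big(\beta'_s(r'_j-r'_k)\big),\qquad \psi_j=\frac1{MK}\sum_{s,k}\beta_s\,\varphi'\big(\beta^*_s(r^*_j-r^*_k)\big),$$
and $(\Lambda r)_j=\frac1K\sum_kW_{jk}(r_j-r_k)$. The gradient of the objective in $r$ is $2(\Lambda r-\psi)$.

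Since $\beta_s\beta^*_s\ge0$, the vector $\psi$ is nondecreasing. Since $r'$ is nondecreasing and $\kappa$ decreases in $|x|$, the entry $W_{jk}$ does not increase as $j$ moves away from $k$. In other words, $W$ is a Robinson matrix.

Let $\chi$ be the indicator vector of $\{m+1,\dots,K\}$. Then
$$-(\Lambda\chi)_j=\frac1K\sum_{k>m}W_{jk}\quad(j\le m),\qquad -(\Lambda\chi)_j=-\frac1K\sum_{k\le m}W_{jk}\quad(j>m).$$
Each expression is nondecreasing in $j$ on its range. Since $\chi$ jumps by one between the two ranges, $\chi-h\Lambda\chi$ is nondecreasing for small $h>0$. Every nondecreasing vector is a constant plus a nonnegative combination of such indicators. Thus $I-h\Lambda$ preserves nondecreasing vectors.

It follows that $r\mapsto\operatorname{clip}(r-h\Lambda r+h\psi)$ maps the compact convex set $\mathcal R$ continuously to itself. By Brouwer's theorem it has a fixed point. A fixed point of this projected gradient map minimizes the convex objective on the whole box. Since $W_{jk}\ge c\|\beta\|^2>0$, any two minimizers differ by a constant. Hence all minimizers lie in $\mathcal R$.

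At $r=\alpha r^*$ with $\alpha\in[0,1]$, the objective is at most $C\alpha^2-c\alpha a$. Its minimum is therefore at most $-ca^2$. The objective is also at least $-C\|\Delta r\|$, so every minimizer has $\|\Delta r\|\ge ca^2$.

(b) For nondecreasing vectors $v$ and $v'$,
$$\mathbb E[\Delta v\,\Delta v']\ge\tfrac12\,\mathbb E|\Delta v|\;\mathbb E|\Delta v'|.\tag{6}$$
Both sides are bilinear on the cone of nondecreasing vectors, so it suffices to check step vectors. For unit steps at fractions $\alpha\le\alpha'$ of the items, the left side is $2\alpha(1-\alpha')$. The right side is this number times $\alpha'(1-\alpha)\le1$.

The problem separates over workers. The unconstrained minimizer is $\rho_s\beta^*_s$, with
$$\rho_s=\frac{\mathbb E[\kappa(x^*)\Delta r^*\Delta r\mid s]}{\mathbb E[\kappa(x')(\Delta r)^2\mid s]}.$$
The denominator lies between $c\|\Delta r\|^2$ and $\frac14\|\Delta r\|^2$. Cauchy–Schwarz gives $\rho_s\le C/b$.

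Let $\tilde r\in\mathcal R$ be nearest to $r$. Then $\Delta r^*\Delta\tilde r\ge0$ pointwise, $\mathbb E|\Delta r^*|\ge2/B$, and $\mathbb E|\Delta\tilde r|\ge\|\Delta\tilde r\|^2/(2B)$. By (6), the numerator is at least
$$c\|\Delta\tilde r\|^2-C\|r-\tilde r\|\ \ge\ c\|\Delta r\|^2-C'd(r,\mathcal R)\ \ge\ \tfrac c2\|\Delta r\|^2,$$
provided the constant in the hypothesis is small enough. So $\rho_s$ is bounded below independently of $b$. Clipping replaces $\rho_s$ by $\min\{\rho_s,B/|\beta^*_s|\}\ge\min\{\rho_s,2\}$. ∎

### B.2 The start

**Lemma 4.** *There is a constant $a_0>0$ such that $d(\pm\beta^{(0)},\mathcal S(a_0))\le C\varepsilon$ for one choice of sign.*

*Proof.* Define operators $\hat Z$ and $Z$ by $\langle u,\hat Zv\rangle=\hat{\mathbb E}[yu_s\Delta v]$ and $\langle u,Zv\rangle=\mathbb E[yu_s\Delta v]$. Then $\hat Z$ is a multiple of $Y$, and $\|\hat Z-Z\|_{\rm op}\le C\varepsilon$ by Lemma 2(a).

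We have $(Zv)_s=\langle Z_s,v\rangle$, where
$$Z_{sj}=\frac2K\sum_k\tanh\big(\beta^*_s(r^*_j-r^*_k)/2\big).$$
Each row $Z_s$ is centered. By the mean value theorem, $Z_{sj}-Z_{sk}$ equals $\beta^*_s(r^*_j-r^*_k)$ times a number in $[c,1]$. The product of $Z$ with its adjoint therefore has kernel
$$\Sigma_{ss'}=\langle Z_s,Z_{s'}\rangle=\tfrac12\mathbb E[\Delta Z_s\Delta Z_{s'}]=m_{ss'}\beta^*_s\beta^*_{s'},\qquad m_{ss'}\in[c,1].$$
Its top eigenvalue $\lambda_1$ lies in $[c\|\beta^*\|^2,\|\beta^*\|^2]$.

On the support of $\beta^*$, this kernel becomes positive after conjugation by the signs of $\beta^*$. By the Perron–Frobenius theorem, it has a unit top eigenvector $u_s=\rho_s\beta^*_s$ with $\rho_s>0$. The eigenvector equation reads
$$\lambda_1\rho_s=\frac1M\sum_{s'}m_{ss'}\beta^*_{s'}u_{s'}.$$
So the $\rho_s$ agree up to a constant factor, and $\|u\|=1$ gives $\rho_s\in[c,C]$.

On the same support, the matrix with entries $\Sigma_{ss'}u_{s'}/(M\lambda_1u_s)$ is stochastic and similar to $\Sigma/(M\lambda_1)$. Each of its rows dominates $c$ times the probability vector $(u_{s'}^2/M)_{s'}$. It thus contracts zero-sum signed measures by the factor $1-c$. Consequently all other eigenvalues of the kernel are at most $(1-c)\lambda_1$.

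The Davis–Kahan theorem bounds the change of a unit top eigenvector, up to sign, by $2^{3/2}$ times the operator norm of the perturbation divided by the eigengap (Yu et al., 2015). So $\min_\pm\|\hat u\pm u\|\le C\varepsilon$. Clipping is nonexpansive, and $\operatorname{clip}(u)\in\mathcal S(c\gamma^2)$. ∎

Negating the start negates the run, so we assume that the sign in Lemma 4 is $+$. If all $\beta^*_s\ge0$, the start $0.8\cdot\mathbf 1$ also satisfies the lemma, because $\langle\mathbf 1,\beta^*\rangle\ge2\gamma^2/B$. We use no other property of $\beta^{(0)}$.

### B.3 The burn-in

**Lemma 5.** *For every $\eta>0$ there is $T=T(\eta,B,\gamma)$ with the following property. If $\varepsilon$ is small enough in terms of $\eta,B,\gamma$, and $T_0\ge T+2$, then $F(\theta_+^{(T_0-1)})\le F(\theta^*)+\eta$.*

*Proof.* **Step 1: the iterates stay nearly order-consistent.** Let $a=\min\{a_0,c_1\gamma^2\}$. Let $2b$ be the lower bound on $\|\Delta r\|$ in Lemma 1(a). Put $\eta_t=d(r^{(t)},\mathcal R)$, so that $\eta_0=0$. Consider the updates within M-step $t$.

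*Competency update.* Suppose the current $r$ satisfies the hypotheses of Lemma 1(b). The population objective is $cb^2$-strongly convex in $\beta$. By Lemma 2(b), the sample objective is uniformly within $o(1)$ of it. So the new $\beta$ satisfies
$$\|\beta-\rho\beta^*\|=o(1)\quad\text{for some }\rho\in[c_1,C]^M\text{ with }\rho\beta^*\in\mathcal S(a).\tag{7}$$
This $o(1)$ depends neither on $t$ nor on the number of earlier sweeps.

*Reward update.* Suppose $d(\beta,\mathcal S(a))=o(1)$. Replace $\beta$ and $r^{(t)}$ by their nearest points in $\mathcal S(a)$ and $\mathcal R$, and replace $\hat{\mathbb E}$ by $\mathbb E$. The objective changes uniformly by at most $C\eta_t+o(1)$.

By Lemma 1(a), the modified problem has a minimizer $\bar r\in\mathcal R$ with $\|\Delta\bar r\|\ge2b$. The modified objective at any feasible $r$ exceeds its minimum by at least $c\|\Delta(r-\bar r)\|^2$. So the new $r$ is within $C(\eta_t+o(1))^{1/2}$ of a shift of $\bar r$. Clipping that shift gives a point of $\mathcal R$ that is at least as close to $r$. Hence, when $\eta_t$ and $\varepsilon$ are small,
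$$d(r,\mathcal R)\le C(\eta_t+o(1))^{1/2},\qquad\|\Delta r\|\ge b.\tag{8}$$

For small $\eta_t$ and $\varepsilon$, (8) supplies the hypotheses for (7), and (7) supplies those for (8). Both bounds therefore hold through any number of sweeps, and at limit points.

At $t=0$ the first competency update does nothing, because $r^{(0)}=0$, and Lemma 4 starts the induction. We obtain $\eta_{t+1}\le C(\eta_t+o(1))^{1/2}$. For any fixed $T$ and small enough $\varepsilon$, every $\theta^{(t)}$ with $2\le t\le T$ thus satisfies (7) and $\|\Delta r^{(t)}\|\ge b$.

**Step 2: the likelihood improves.** Let $\theta$ be such an iterate and set $\delta=(\rho(\beta^*-\beta),\,r^*-r)$. Then $\theta+c\delta\in\Theta$ for a small constant $c$. The derivative of $x$ in the direction $\delta$ is
$$\rho_s(\beta^*_s-\beta_s)\Delta r+\beta_s(\Delta r^*-\Delta r)=\rho_s(x^*-x)+(\beta_s-\rho_s\beta^*_s)(\Delta r^*-\Delta r).$$
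By (7) and Lemma 2(b),
$$\langle\nabla F(\theta),\delta\rangle=-\mathbb E\big[\rho_s(\varphi'(x)-\varphi'(x^*))(x-x^*)\big]+o(1)\le-cD(\theta,\theta^*)^2+o(1).$$

In Lemma 3, we have $\hat{\mathbb E}[w_s^2(\Delta r)^2]\ge b^2\|w\|^2-o(1)$, so $\|w\|^2\le CA+o(1)$. Apply that lemma to $c\delta$, with $\alpha$ a small multiple of $D(\theta,\theta^*)^2$. This gives
$$F(\theta^{(t)})-F(\theta^{(t+1)})\ge cD(\theta^{(t)},\theta^*)^4-o(1),\qquad2\le t\le T.$$

Since $|F|\le C$ on $\Theta$, some $t$ in this range has $D(\theta^{(t)},\theta^*)^4\le C/T+o(1)$. By (5), $F(\theta^{(t)})\le F(\theta^*)+C/\sqrt T+o(1)$. Choose $T$ large and then $\varepsilon$ small. By (1), $F$ does not increase during the rest of the burn-in. ∎

### B.4 A critical point near the truth

For $z=(u,v)$, let
$$\ell_\theta(z)=u_s\Delta r+\beta_s\Delta v,\qquad\pi(v)=\langle v,\mathbf 1\rangle^2+\langle v,r^*\rangle^2.$$
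Direct expansion gives
$$\mathbb E\,\ell_{\theta^*}(z)^2=2\|u+\langle v,r^*\rangle\beta^*\|^2+2\|\beta^*\|^2\big(\|v\|^2-\pi(v)\big).$$

Let $U=\{\theta:\|\theta-\theta^*\|_\infty\le\tau\}$, where $\tau\le1/2$ is a small constant. For $\theta\in U$, Lemma 2(a) and (3) show that $\hat{\mathbb E}\ell_\theta(z)^2$ differs from the last display by at most $C(\tau+\varepsilon)\|z\|^2$. Hence
$$\hat{\mathbb E}\,\ell_\theta(z)^2+\pi(v)\ge c\|z\|^2\qquad(\theta\in U).\tag{9}$$
The same two facts give, for any function $g$ of a comparison,
$$|\hat{\mathbb E}[g\,u_s\Delta v]|\le C(\|g-g^*\|_\infty+\varepsilon)\|u\|\|v\|.\tag{10}$$

The Hessian forms of $F$ and $G(\cdot\mid\theta')$ are, respectively,
$$\hat{\mathbb E}\big[\varphi''(x)\ell_\theta(z)^2+2(\varphi'(x)-\tfrac y2)u_s\Delta v\big],\qquad\hat{\mathbb E}\big[\kappa(x')\ell_\theta(z)^2+2(\kappa(x')x-\tfrac y2)u_s\Delta v\big].$$
For $\theta,\theta'\in U$, both $\varphi'(x)-\frac y2$ and $\kappa(x')x-\frac y2$ are within $C\tau$ of $g^*$. Put $P(\theta)=\frac12\pi(r-r^*)$. By (9) and (10), we can fix $\tau$ so that
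$$F+P\ \text{ and }\ G(\cdot\mid\theta')+P\ \text{ are $c$-strongly convex on $U$ for every }\theta'\in U.\tag{11}$$

**Lemma 6.** *Outside a further event of probability at most $n^{-11}$, there is a normalized $\hat\theta$ that satisfies (2) and $\nabla F(\hat\theta)=0$.*

*Proof.* Let $\tilde\theta$ minimize $F+P$ on $U$, and let $f=|\tilde\theta-\theta^*|$ coordinatewise. By (11) and Lemma 2(c), $\|f\|\le C\sqrt{n/N}$. We now bound each $f_\nu$.

*Leaving out $\nu$.* Let $F_\nu$ be the part of $F$ contributed by comparisons involving $\nu$. Let $\theta^\nu$ be a minimizer of $F-F_\nu+P$ on $U$, selected using only the other comparisons. Put $z=\theta^\nu-\tilde\theta$. Strong convexity, the two first-order conditions, Cauchy–Schwarz and (3) give
$$c\|z\|^2\le\langle\nabla F_\nu(\theta^\nu),z\rangle\le C\sqrt{\mu_\nu}\,\|z\|.$$
Thus $f^\nu=|\theta^\nu-\theta^*|$ satisfies $\|f-f^\nu\|\le C\sqrt{\mu_\nu}$.

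Let $I_p$ be the indicator that slot $p$ holds $\nu$. For $p'\ne p$,
$$\hat{\mathbb E}[I_pf_{p'}]=\mathbb E[I_pf_{p'}]+(\hat{\mathbb E}-\mathbb E)[I_p(f-f^\nu)_{p'}]+(\hat{\mathbb E}-\mathbb E)[I_pf^\nu_{p'}].$$
The first term is at most $\mu_\nu\|f\|$. The second is at most $C\varepsilon\mu_\nu$ by Lemma 2(a).

For the third, note that a comparison involves $\nu$ with probability between $\mu_\nu$ and $2\mu_\nu$. By Chernoff's bound, the number of such comparisons is within a factor $1\pm\varepsilon$ of its mean. Condition on their index set and on all other comparisons. Then $f^\nu$ is fixed, and the comparisons involving $\nu$ are i.i.d. By Hoeffding's inequality, their average of $I_pf^\nu_{p'}$ is within $\varepsilon$ of its conditional mean. The third term is therefore at most $C\varepsilon\mu_\nu$.

Each of these two bounds fails with probability at most $2e^{-\varepsilon^2N/(3n)}$, which permits a union bound over $\nu,p,p'$. We conclude that
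$$\hat{\mathbb E}[I_pf_{p'}]\le C\varepsilon\mu_\nu\qquad(p\neq p').\tag{12}$$

*The coordinate $\nu$.* Obtain $\theta'\in U$ from $\tilde\theta$ by resetting coordinate $\nu$ to $\theta^*_\nu$. Strong convexity along this coordinate and optimality of $\tilde\theta$ give
$$cf_\nu\le\big|[\nabla(F+P)(\theta')]_\nu\big|\le\big|[\nabla F(\theta^*)]_\nu\big|+\frac C{\mu_\nu}\sum_{p\ne p'}\hat{\mathbb E}[I_pf_{p'}]+C\|f\|.$$
The first term on the right is at most $C\varepsilon$, by Lemma 2(a) with $p=p'$ and $\omega\in\{g^*\beta^*_s,\,g^*\Delta r^*\}$. With (12), this yields $\|f\|_\infty\le C\varepsilon<\tau$.

*Removing the penalty.* The point $\tilde\theta$ is interior, so $\nabla F(\tilde\theta)=-\nabla P(\tilde\theta)$. By the symmetries, $\nabla F(\tilde\theta)$ is orthogonal to $(0,\mathbf 1)$ and to $(-\tilde\beta,\tilde r)$. The first relation gives $\langle\tilde r-r^*,\mathbf 1\rangle=0$. The second then gives $\langle\tilde r-r^*,r^*\rangle\langle r^*,\tilde r\rangle=0$, where $\langle r^*,\tilde r\rangle>0$. So both gradients vanish.

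Take $\hat\theta=\tilde\theta^\circ$. The rescaling factor is $(1+\|\tilde r-r^*\|^2)^{1/2}$, so (2) holds. ∎

### B.5 The likelihood near the critical point

Write $\Gamma(\theta)=F(\theta)-F(\hat\theta)$. For normalized $\theta$,
$$D(\theta,\hat\theta)^2=2\|\beta-\langle r,\hat r\rangle\hat\beta\|^2+2\|\hat\beta\|^2\big(1-\langle r,\hat r\rangle^2\big).$$
Since $\|\hat\beta\|\ge\gamma/2$, it follows that
$$\operatorname{dist}(\theta,\hat\theta)\le CD(\theta,\hat\theta).\tag{13}$$
If $\theta\in\Theta$ and $D(\theta,\hat\theta)\le\gamma/4$, then $\mathbb Ex^2\ge\gamma^2$, so $\|\Delta r\|\ge\gamma/B$. Hence $\|\theta^\circ\|_\infty\le L$ for a constant $L$, which we now fix.

**Lemma 7.** *There is a constant $e_0>0$ with the following property. Let $\theta^\circ$ be normalized, with $\|\theta^\circ\|_\infty\le L$ and $e=\|\theta^\circ-\hat\theta\|\le e_0$. Let $\theta^c=\operatorname{clip}(\theta^\circ)$. Then, for $\theta\in\{\theta^\circ,\theta^c\}$,*
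$$ce^2\le\Gamma(\theta)\le Ce^2,\qquad\langle\nabla F(\theta),\theta-\hat\theta\rangle\ge ce^2.\tag{14}$$
*Moreover,*
$$\Gamma(\theta^c)\le\Gamma(\theta^\circ)+C(e+\varepsilon)e^2.\tag{15}$$

*Proof.* Let $z=\theta^\circ-\theta^c$. Since $\|\hat\theta\|_\infty\le3B/4$, both $\theta^\circ$ and $\theta^c$ differ from $\hat\theta$ by at least $B/4$ on the support of $z$. Therefore
$$\|z\|_1\le Ce^2,\qquad\|z\|\le e,\qquad ce\le\|\theta^c-\hat\theta\|\le e.$$

*Proof of (14).* Write $\theta-\hat\theta=(u,v)$. For $\theta=\theta^\circ$, we have $\langle v,\mathbf 1\rangle=0$ and $\langle v,\hat r\rangle=-\|v\|^2/2$. Clipping changes these inner products by at most $C\|z\|_1$. So in both cases $\pi(v)\le C(e+\varepsilon)^2e^2$.

We have $x-\hat x=\ell+\xi$, where $\ell=\ell_{\hat\theta}(u,v)$ and $\xi=u_s\Delta v$. By (9), (3) and (4),
$$ce^2\le\hat{\mathbb E}\ell^2\le Ce^2,\qquad\hat{\mathbb E}\xi^2\le C(e^2+\varepsilon)e^2.$$
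Let $\hat g=\varphi'(\hat x)-y/2$. Criticality gives $\hat{\mathbb E}[\hat g\ell]=0$, and (10) gives $|\hat{\mathbb E}[\hat g\xi]|\le C\varepsilon e^2$. By Taylor's theorem, there are weights $h,h'\in[c,1/4]$, depending on the comparison, such that
$$\Gamma(\theta)=\hat{\mathbb E}\big[\tfrac12h'(\ell+\xi)^2+\hat g\xi\big],\qquad\langle\nabla F(\theta),\theta-\hat\theta\rangle=\hat{\mathbb E}\big[h(\ell+\xi)(\ell+2\xi)+2\hat g\xi\big].$$
For small $e_0$ and $\varepsilon$, the $\ell^2$ terms dominate, and (14) follows.

*Proof of (15).* Now let $\theta=\hat\theta+(u,v)$ be any point on the segment from $\theta^c$ to $\theta^\circ$. Then $\|(u,v)\|\le e$, and each nonzero entry of $z$ has the sign of the matching entry of $(u,v)$. By criticality of $\hat\theta$,
$$\langle\nabla F(\theta),z\rangle=\hat{\mathbb E}[\hat g(z_s\Delta v+u_s\Delta z)]+\hat{\mathbb E}[h(x-\hat x)z_s\Delta r]+\hat{\mathbb E}[h(x-\hat x)\beta_s\Delta z].$$
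By (10), the first term is at least $-C\varepsilon e^2$.

In the second term, substitute $x-\hat x=u_s\Delta r+\hat\beta_s\Delta v$. In the third, substitute $x-\hat x=\beta_s\Delta v+u_s\Delta\hat r$. The products that pair $z$ with $(u,v)$ in the same slot are $h\,u_sz_s(\Delta r)^2$ and $h\beta_s^2(v_jz_j+v_kz_k)$. Both are nonnegative.

Every other product pairs different slots and has a bounded coefficient. By (3), these contribute at least $-C(\|z\|_1e+\varepsilon\|z\|e)$. Thus $\langle\nabla F(\theta),z\rangle\ge-C(e+\varepsilon)e^2$. Integrating along the segment gives (15). ∎

**Lemma 8.** *For all $\theta\in\Theta$, $\ \Gamma(\theta)\ge cD(\theta,\hat\theta)^2$.*

*Proof.* Choose a constant $D_0\le\gamma/4$ so small that, by (13), $D(\theta,\hat\theta)\le D_0$ implies $\operatorname{dist}(\theta,\hat\theta)\le e_0$. If $D(\theta,\hat\theta)\le D_0$, apply (14) to the appropriate one of $\pm\theta^\circ$, and use $D(\theta,\hat\theta)\le Ce$.

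If $D(\theta,\hat\theta)>D_0$, apply (5) to both $\theta$ and $\hat\theta$. Since $D(\hat\theta,\theta^*)=o(1)$, we get $\Gamma(\theta)\ge cD(\theta,\hat\theta)^2-o(1)$. This suffices for small $\varepsilon$. ∎

### B.6 Proof of Theorem 1

The events of Lemmas 2 and 6 hold together with probability at least $1-n^{-10}$. By Lemma 8 and (13), $\hat\theta$ is the unique likelihood maximizer on $\Theta$ up to symmetries. Lemma 6 gives (2).

**Part 1.** For $t\ge T_0$, put $\Gamma_t=\Gamma(\theta_+^{(t-1)})$. Suppose $\Gamma_t\le\Gamma_*$, where $\Gamma_*$ is a small constant. By Lemma 8 and (13), Lemma 7 applies to the normalization of $\theta_+^{(t-1)}$, after a global sign change if needed. Its distance $e$ from $\hat\theta$ satisfies $ce^2\le\Gamma_t\le Ce^2$, and its clipped version is $\theta^{(t)}$.

Apply Lemma 3 at $\theta^{(t)}$, with $\delta=\hat\theta-\theta^{(t)}$ and a small constant $\alpha$. By (14),
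$$A+\|w\|^2\ge ce^2.$$
To bound $w$, let $v=r^{(t)}-\hat r$. Lemma 2(a) and (2) give $\hat{\mathbb E}[w_s^2(\Delta\hat r)^2]\ge\|w\|^2$. With (4),
$$\hat{\mathbb E}[w_s^2(\Delta r^{(t)})^2]\ge\tfrac12\|w\|^2-\hat{\mathbb E}[w_s^2(\Delta v)^2]\ge\tfrac14\|w\|^2-C\varepsilon^2e^2.$$
Hence $\|w\|^2\le CA+C\varepsilon^2e^2$, and therefore $A\ge ce^2$. By (15),
$$\Gamma_{t+1}=\Gamma(\theta^{(t)})-A\le\Gamma_t+C(e+\varepsilon)e^2-ce^2\le\lambda^2\Gamma_t$$
for a constant $\lambda<1$, once $\Gamma_*$ and $\varepsilon$ are small enough.

Fix this $\Gamma_*$. Apply Lemma 5 with $\eta=\Gamma_*/2$, and set $T_*=T+2$. Since $\Gamma(\theta^*)=o(1)$ by (5), we get $\Gamma_{T_0}\le\Gamma_*$. By induction, $\Gamma_t\le\Gamma_*\lambda^{2(t-T_0)}$ for all $t\ge T_0$. Part 1 follows from $\|\theta^{(t)}-\hat\theta\|\le e$.

**Part 2.** Let $\theta$ be improving at time $t$. By (1) and (14),
$$\Gamma(\theta)\le\Gamma(\theta^{(t)})\le C\lambda^{2(t-T_0)}.$$
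Lemma 8 and (13) then give
$$\operatorname{dist}(\theta,\hat\theta)\le C\lambda^{t-T_0}.\tag{16}$$
Every global optimum of the M-step is improving, so the triangle inequality proves Part 2.

**Part 3.** Let $t\ge T_0+C\log n$ with $C$ large, and write $G=G(\cdot\mid\theta^{(t)})$. Since $\|z\|_\infty\le\sqrt n\,\|z\|$, Part 1 and (2) place one of $\pm\theta^{(t)}$ in $U$. So (11) applies to $G$.

Let $\theta$ be an improving stationary point. By (16) and (2), one of $\pm\theta^\circ$ is within $C\varepsilon+n^{-C'}$ of $\theta^*$ in the maximum norm, where $C'$ can be made as large as we wish. In particular, $\|\theta^\circ\|_\infty<B$.

We first show that $\nabla G(\theta)=0$, even if $\theta$ lies on the boundary of $\Theta$. Write $\theta^\circ=(a\beta,(r-b\mathbf 1)/a)$ with $a>0$, and set
$$\zeta=\big(\beta^\circ-\beta,\ a(r^\circ-r)\big)=\big((a-1)\beta,\ (1-a)r-b\mathbf 1\big).$$
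This direction is tangent to the symmetries, so $\sum_\nu\mu_\nu[\nabla G(\theta)]_\nu\zeta_\nu=0$. By stationarity each term is nonnegative, so each term is zero. At a boundary coordinate $\zeta_\nu\ne0$, so the gradient vanishes there. At an interior coordinate it vanishes by stationarity.

Next, rescale $\pm\theta^\circ$ so that its reward vector has inner product one with $r^*$. The resulting point lies in $U$ and is critical for both $G$ and $P$. By (11), it is the unique minimizer of $G+P$ on $U$. Hence all improving stationary points agree up to symmetries. A global optimum of the M-step exists by compactness and is one of these points. So all of them are global optima. ∎

## C Spurious Optima: Proof of Proposition 1

In this section all constants are absolute. Let $m$ be a large integer, $h=m^{-2}$ and $p=m^{-3}$. Let $M=K$ be any multiple of $2m^3$. Consider the following instance, for which $R=m^2$.

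- Workers of types 1 and 2 have proportions $1-p$ and $p$, and competencies $h$ and $1$.
- Items of types 0, 1 and 2 have proportions $\frac{1-p}2$, $\frac{1-p}2$ and $p$, and rewards $0$, $1$ and $1/h$.

Let $\mathcal E=\bar F-\bar F(\theta^*)$. It is the expectation of $\varphi(x)-\varphi(x^*)-\varphi'(x^*)(x-x^*)$, which lies between $0$ and $\min\{(x-x^*)^2/8,\ |x-x^*|\}$.

**A local minimum of $\bar F$.** First restrict to parameters that are constant on types, with $r_0=0$ and $r_1=1$. The free variables are $(\beta_1,\beta_2,r_2)$. Define
$$\Omega=\{\beta_1<0,\ \ \tfrac12\le\beta_2\le2,\ \ \tfrac12\le\beta_1r_2\le2\}.$$

Consider the point $(-h,1,-1/h)\in\Omega$. Every logit of a type-1 worker has error at most $2h$. A logit of a type-2 worker has error at most $2/h$, and is exact unless a type-2 item is involved. So at this point
$$\mathcal E\le h^2/2+4p^2/h\le5m^{-4}.$$

The numbers $\beta_2$ and $\beta_1r_2$ are logits with true value $1$, and each occurs with probability at least $p/4$. So $\mathcal E\ge cm^{-3}$ on the boundary of $\Omega$. Also, $\Omega$ is closed, and $\mathcal E\to\infty$ on $\Omega$ as $|\beta_1|+|r_2|\to\infty$. For large $m$, the minimum over $\Omega$ is therefore attained at an interior point $\theta^\dagger$, with $\mathcal E(\theta^\dagger)\le5m^{-4}$. Since $\beta_1<0$ there, $\mathcal E(\theta^\dagger)>0$.

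The point $\theta^\dagger$ is also a local minimum among all parameters. The function $\bar F$ is convex in each block and invariant under permutations within types. Given a nearby point, averaging $r$ within types and then $\beta$ within types does not increase $\bar F$. A symmetry close to the identity then restores $r_0=0$ and $r_1=1$, and gives a point of $\Omega$.

**A non-global local minimum of the M-step.** By the population version of (1), $\theta^\dagger$ is a local minimum of $\bar G(\cdot\mid\theta^\dagger)$.

The logit $\beta_1$ has true value $h$ and occurs with probability at least $1/4$. So $\mathcal E(\theta^\dagger)\le5h^2$ forces $|\beta_1|\le Ch$, and hence $r_2\le-c/h$.

Now change the signs of $\beta_1$ and $r_2$. Orient each pair of items of different types so that $x^*>0$, and consider its term $\frac12\kappa(x^\dagger)x^2-\varphi'(x^*)x$ in $\bar G$.

- For a type-1 worker comparing item types 2 and 1, a bounded logit changes by $2|\beta_1|$. This raises $\bar G$ by at most $Cph=Cm^{-5}$.
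- For a type-2 worker comparing item types 2 and 0, the logit changes from $-\beta_2|r_2|$ to $\beta_2|r_2|$. This lowers $\bar G$ by at least $cp^2/h=cm^{-4}$.
- Every other logit is unchanged, or changes from negative to positive without growing in absolute value. Its term does not increase.

For large $m$ the net change is negative. So $\theta^\dagger$ is not a global minimum of $\bar G(\cdot\mid\theta^\dagger)$. ∎
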